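\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\DD}{D}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\title{Newton's method with memory on Gra{\ss}mann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton iteration defined by a pair of local coordinate systems on a Gra{\ss}mann manifold is known to converge quadratically. It is shown that in dimension $d\ge2$ a quadratic correction of the second coordinate system raises the order to the root $t>2$ of $(t-2)t^d=3$. The correction is computed from the values, gradients and Hessians of the cost function at the last $d+1$ iterates. Conversely, no deterministic method that evaluates these data at one point per step has an order above the root $t>2$ of $(t-2)(t^d-2)=3$, even for cost functions that are real analytic and strongly convex near the solution. This determines the best possible order for smooth cost functions to within $12\cdot4^{-d}$.

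\medskip\noindent
\textbf{Keywords} Newton's method $\cdot$ Gra{\ss}mann manifold $\cdot$ iterations with memory $\cdot$ optimal order of convergence

\noindent
\textbf{Mathematics Subject Classification} 49M15 $\cdot$ 65K05 $\cdot$ 65Y20 $\cdot$ 41A05
\end{abstract}

\section{Introduction}

Newton's method on a manifold locates a critical point of a cost function from its $2$-jets, i.e.\ from derivatives of order at most two, evaluated at one point per step. In subspace problems from signal processing and numerical linear algebra the manifold is a Gra{\ss}mannian, and there is much freedom in the choice of the local coordinates in which a step is carried out. This freedom has mostly been used to make a step cheaper. We ask how far it can raise the order of convergence.

The method along geodesics is due to Gabay \cite{gabay}, and was worked out for Gra{\ss}mannians by Edelman, Arias and Smith \cite{eas}. Shub \cite{shub} and Adler et al.\ \cite{adler} replaced the geodesics by retractions; see also \cite{ams}. Helmke, H\"uper and Trumpf \cite{hht} pull the cost function back by one parametrization $\mu_P$ and push the Euclidean Newton step forward by a second one, $\nu_P$. Their main theorem gives local quadratic convergence to a nondegenerate critical point $P^*$ of a smooth function whenever $\DD\mu_{P^*}(0)=\DD\nu_{P^*}(0)$. Manton \cite{manton} weakened the regularity assumptions and allowed parametrizations that depend on the path taken. For a general cost function the order he obtains is again two. Higher orders are available for special functions, such as the Rayleigh quotient \cite{eas}, or if third derivatives are evaluated.

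For one variable it is classical that reusing old evaluations raises the order \cite{traub}, and Brent, Winograd and Wolfe \cite{bww} determined the limit of this effect for root finding. In several variables the benefit of memory depends on the position of the iterates; see Wo\'zniakowski \cite{woz}, and \cite{or} for the secant method, which has order at least the positive root of $t^{d+1}=t^d+1$ if the iterates stay in general position. The tensor methods of Schnabel and Frank \cite{sf} use old data to model the next Taylor term. More recently, Welzel and Hauser \cite{wh} approximated third derivatives by secant updates from Hessians, and Cartis, Jerad and Welzel \cite{cjw} proved global complexity bounds for methods based on such updates. To our knowledge, the local order that can be reached with $2$-jets of a smooth function of several variables has not been determined.

In this paper we keep the hypotheses of \cite{hht}, as well as the Newton step, and only replace $\nu_{P_k}(\xi)$ by $\nu_{P_k}(\xi+|\xi|^2\gamma_k)$. Here $(\gamma_k)$ is a bounded sequence computed from the $2$-jets at the iterates. Let $d\ge2$ be the dimension of the manifold and define $\tau_d,\bar\tau_d>2$ by
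\begin{equation}\label{eq:tau}
(\tau_d-2)\,\tau_d^{\,d}=3,\qquad(\bar\tau_d-2)(\bar\tau_d^{\,d}-2)=3 .
\end{equation}
We prove that the new iteration converges with order $\tau_d$ from every starting point near $P^*$, with no assumption on the position of the iterates. We also prove that no deterministic method using one $2$-jet per step, of Newton type or not, has order above $\bar\tau_d$. Some values are
\[
\begin{array}{c|cccc}
 &\Gr_{1,3}&\Gr_{1,4}&\Gr_{2,4}&\Gr_{2,5}\\ \hline
d&2&3&4&6\\
\tau_d&2.486&2.260&2.142&2.041\\
\bar\tau_d&2.618&2.297&2.154&2.042
\end{array}
\]
In general $0<\bar\tau_d-\tau_d\le 3/(\tau_d^d-2)-3/\tau_d^d\le12\cdot4^{-d}$, and both numbers equal $2+3\cdot2^{-d}+O(d\,4^{-d})$. So the largest possible gain over quadratic convergence is found with its sharp asymptotic constant.

The algorithm combines three classical ideas: Chebyshev's correction, two-point Hermite interpolation, and keeping the iterates in general position. One mixed derivative needs an additional formula. The lower bound follows the familiar plan of modifying the function while the method runs, as in \cite{bww}. Its difficulty is that the perturbations of the equation must be gradients, so the critical point cannot be moved equally far in all directions. We deal with this by a chain of determinants, which is the main new tool of the paper.

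Section~\ref{sec:interp} fixes the notation and shows how to recover third derivatives from $2$-jets. Section~\ref{sec:pert} studies perturbations that leave given $2$-jets unchanged. The two main results, Theorems~\ref{th:main} and~\ref{th:lower}, are proved in Section~\ref{sec:newton}, which ends with an explicit form of the algorithm.

\section{Coordinates and interpolation}\label{sec:interp}

\subsection{Parametrizations of the Gra{\ss}mannian}

Let
\[
\Gr_{m,n}=\{P\in\R^{n\times n}\mid P^\top=P=P^2,\ \operatorname{tr}P=m\},
\]
with its Riemannian distance $\dist$. We assume throughout that $d=m(n-m)\ge2$. Euclidean norms of vectors are written $|\cdot|$. For a function $g$ on $\R^d$ put $N_g(x)=x-\Hess_g(x)^{-1}\nabla g(x)$. The \emph{$2$-jet} of $g$ at $x$ is the triple $(g(x),\nabla g(x),\Hess_g(x))$. On a manifold, the $2$-jet in one chart determines the $2$-jet in any other.

A \emph{locally smooth family of parametrizations around $P^*$} is a smooth map $(P,\xi)\mapsto\mu_P(\xi)\in\Gr_{m,n}$, defined for $P$ near $P^*$ and $\xi\in\R^d$, such that $\mu_P(0)=P$ and $\DD\mu_P(0)$ is invertible. By the inverse function theorem there is a ball around $0$ that every $\mu_P$, with $P$ close to $P^*$, maps diffeomorphically onto a set containing a fixed neighborhood of $P^*$. The derivatives of $\mu_P$ and of this local inverse $\mu_P^{-1}$ are bounded uniformly in $P$. The result we set out to improve is the following.

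\begin{theorem}[Helmke, H\"uper and Trumpf {\cite[Section 4.2]{hht}}]\label{th:hht}
Let $P^*$ be a nondegenerate critical point of a smooth function $f:\Gr_{m,n}\to\R$, and let $\mu,\nu$ be locally smooth families of parametrizations around $P^*$ with $\DD\mu_{P^*}(0)=\DD\nu_{P^*}(0)$. Then there is a constant $C$ such that, for all $P$ near $P^*$,
\[
\dist\bigl(\nu_P(N_{f\circ\mu_P}(0)),P^*\bigr)\le C\dist(P,P^*)^2 .
\]
\end{theorem}

\subsection{Third derivatives from $2$-jets}\label{sec:third}

For a function $\psi$ on $[0,\rho]$ consider the Hermite formulas
\begin{align*}
E_1\psi&=\frac{\psi(\rho)-\psi(0)}{\rho},\\
E_2\psi&=\frac{6(\psi(\rho)-\psi(0))}{\rho^2}-\frac{4\psi'(0)+2\psi'(\rho)}{\rho},\\
E_3\psi&=\frac{60(\psi(\rho)-\psi(0))}{\rho^3}-\frac{36\psi'(0)+24\psi'(\rho)}{\rho^2}-\frac{9\psi''(0)-3\psi''(\rho)}{\rho}.
\end{align*}
Inserting monomials shows that $E_j\psi=\psi^{(j)}(0)$ for polynomials of degree less than $2j$. Hence, by Taylor's theorem,
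\begin{equation}\label{eq:hermite}
|E_j\psi-\psi^{(j)}(0)|\le C\rho^j\max|\psi^{(2j)}|,\qquad j=1,2,3 .
\end{equation}

Let $g$ be of class $C^6$ on a ball in $\R^d$. Suppose its $2$-jets are known at points $x$ and $x+\rho_lu_l$, $l=1,\dots,d$, of this ball, where
\begin{equation}\label{eq:position}
1\ge\rho_1\ge\dots\ge\rho_d>0,\qquad|u_l|=1,\qquad\bigl\|[u_1,\dots,u_d]^{-1}\bigr\|\le2 .
\end{equation}
We define a symmetric trilinear form $\widehat T$ through its entries $\widehat T_{abl}=\widehat T[u_a,u_b,u_l]$, $a\le b\le l$. Let the largest index $l$ occur $j$ times in $(a,b,l)$. If $(a,b,l)\neq(1,1,2)$, put
\begin{equation}\label{eq:entries}
\widehat T_{abl}=E_j\psi,\qquad\rho=\rho_l,\qquad
\psi(s)=\begin{cases}
\DD^2g(x+su_l)[u_a,u_b],&j=1,\\
\DD g(x+su_l)[u_a],&j=2,\\
g(x+su_l),&j=3.
\end{cases}
\end{equation}
For the remaining entry this rule is not accurate enough. With the difference quotients $Y_l=(\Hess_g(x+\rho_lu_l)-\Hess_g(x))/\rho_l$ we put instead
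\begin{equation}\label{eq:mixed}
\widehat T_{112}=u_1^\top Y_2u_1-\frac{\rho_2}{\rho_1}\bigl(u_2^\top Y_1u_2-\widehat T_{122}\bigr).
\end{equation}
These formulas involve only the given $2$-jets.

\begin{lemma}\label{lem:tensor}
Under \eqref{eq:position}, and with $\rho_3:=0$ if $d=2$,
\[
\|\widehat T-\DD^3g(x)\|\le C(\rho_1^3+\rho_1\rho_2+\rho_3),
\]
where $C$ depends only on $d$ and on a bound for the $C^6$-norm of $g$.
\end{lemma}

\begin{proof}
By \eqref{eq:position} it suffices to compare the entries with $T_{abl}=\DD^3g(x)[u_a,u_b,u_l]$. By \eqref{eq:hermite} the error in \eqref{eq:entries} is $O(\rho_l^j)$. If $l=1$, then $j=3$ and the error is $O(\rho_1^3)$. If $l=2$, then $j\ge2$ and it is $O(\rho_2^2)$. If $l\ge3$, it is $O(\rho_3)$.

For \eqref{eq:mixed} let $Q=\DD^4g(x)[u_1,u_1,u_2,u_2]$. Then
\[
u_1^\top Y_2u_1=T_{112}+\tfrac12\rho_2Q+O(\rho_2^2),\qquad
u_2^\top Y_1u_2=T_{122}+\tfrac12\rho_1Q+O(\rho_1^2).
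\]
The terms with $Q$ cancel in \eqref{eq:mixed}. Since $\widehat T_{122}=T_{122}+O(\rho_2^2)$, what remains is $T_{112}+O(\rho_1\rho_2)$.
\end{proof}

\section{Perturbations that preserve $2$-jets}\label{sec:pert}

A product of three functions that vanish at a point has zero $2$-jet there. In this section we measure how far such products can move a critical point. The results are needed only for the lower bound. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, in Lemma~\ref{lem:move}, on the integer $K$.

\subsection{A chain of determinants}

Let $\cH$ be the Hilbert space of real power series $q=\sum_\alpha q_\alpha x^\alpha$ in $d$ variables with $\|q\|^2=\sum_\alpha q_\alpha^2<\infty$. Its elements are holomorphic on the open unit polydisc. On the complex ball $|z|\le3/4$ their derivatives of order at most three are bounded by $C\|q\|$. Let $\B$ and $\B_\C$ be the closed balls of radius $1/2$ around $0$ in $\R^d$ and $\C^d$. Multiplication by a coordinate function is an isometry of $\cH$, so
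\begin{equation}\label{eq:mult}
\|a^\top(x-y)\,q\|\le C\|q\|\qquad\text{for }|a|=1,\ y\in\B .
\end{equation}
Given points $x_0,x_1,\ldots\in\B$, not necessarily distinct, put
\[
\cI_k=\{q\in\cH\mid q(x_0)=\dots=q(x_k)=0\},\qquad\cI_k=\cH\quad\text{for }k<0 .
\]

Fix $y\in\B$ and a symmetric matrix $G$ with $\frac12I\le G\le2I$. Later $y$ will be the critical point and $G$ the inverse Hessian. For $b\in\R^d$ and $p\in\cH$ define linear functionals on $\cH$ by
\[
\delta(q)=q(y),\qquad\partial_b(q)=b^\top\nabla q(y),\qquad\Lambda_p(q)=\nabla p(y)^\top G\,\nabla q(y).
\]
Write $[\lambda_0,\dots,\lambda_i\mid q_0,\dots,q_i]=\det(\lambda_a(q_l))_{a,l=0}^i$, and for $0\le i\le d$ let
\begin{equation}\label{eq:Phi}
\Phi_k^i=\Phi_k^i(y,G)=\sup\bigl|[\delta,\Lambda_{p_1},\dots,\Lambda_{p_i}\mid q_0,\dots,q_i]\bigr|,
\end{equation}
where all $p_a,q_l$ range over the unit ball of $\cI_k$.

The quantity we want to keep large is $w_k=w_k(y):=\Phi_k^0$, the norm of $\delta$ on $\cI_k$. It satisfies $w_{k+1}\le w_k\le C$, and $w_k\ge1$ for $k<0$. As a function of $y$ it is Lipschitz with constant $C$, and it vanishes at $x_k$. Thus
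\begin{equation}\label{eq:wdist}
w_k(y)\le C|y-x_k|,\qquad k\ge0 .
\end{equation}
We fix $r_k$ in the unit ball of $\cI_k$ with $r_k(y)=w_k$.

\begin{remark}\label{rem:rotate}
The determinant in \eqref{eq:Phi} is alternating and multilinear in the $q_l$, and also in the $p_a$. If such a form is nonzero on a system of vectors in the unit ball, then orthonormalizing the system does not decrease its modulus. The modulus is the same for all orthonormal bases of the span. In particular, we may choose the basis so that all its members except the first vanish at a prescribed point.
\end{remark}

The first lemma bounds the effect of replacing one row in \eqref{eq:Phi} by a functional of another kind.

\begin{lemma}\label{lem:row}
Let $k\ge-1$ and $1\le i\le d-1$, and let $p_2,\dots,p_i,q_0,\dots,q_i$ lie in the unit ball of $\cI_{k+1}$. For a bounded functional $\lambda$ put
$F(\lambda)=[\delta,\lambda,\Lambda_{p_2},\dots,\Lambda_{p_i}\mid q_0,\dots,q_i]$. Then
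\[
w_k|F(\partial_b)|\le C|b|\,\Phi_{k+1}^i,\qquad w_k^2|F(\lambda)|\le C\|\lambda\|\,\Phi_{k+1}^i .
\]
\end{lemma}

\begin{proof}
By Remark~\ref{rem:rotate} we may assume that the $q_l$ are orthonormal and that $q_0$ lies in the common kernel $\mathcal N$ of the $i$ functionals $\delta,\Lambda_{p_2},\dots,\Lambda_{p_i}$. Then
\[
|F(\lambda)|=|\lambda(q_0)|\,A,\qquad A=\bigl|[\delta,\Lambda_{p_2},\dots,\Lambda_{p_i}\mid q_1,\dots,q_i]\bigr| .
\]
Let $p\in\mathcal N\cap\cI_{k+1}$ with $\|p\|\le1$. Using $p$ in place of both $p_1$ and $q_0$ in \eqref{eq:Phi} gives $\Phi_{k+1}^i\ge\frac12|\nabla p(y)|^2A$.

One choice is $p=q_0$. For a second one, take a unit vector $a$ orthogonal to the $i\le d-1$ vectors $x_{k+1}-y,\,G\nabla p_2(y),\dots,G\nabla p_i(y)$. By \eqref{eq:mult} we may use $p=c\,a^\top(x-y)\,r_k$, which has $\nabla p(y)=cw_ka$. Therefore
\[
\Phi_{k+1}^i\ge c\max\{|\nabla q_0(y)|,w_k\}^2A .
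\]
Since $|\partial_b(q_0)|\le|b||\nabla q_0(y)|$ and $|\lambda(q_0)|\le\|\lambda\|$, both estimates follow.
\end{proof}

Next we bound the last member of the chain from below in terms of the first.

\begin{lemma}\label{lem:top}
For $k\ge0$,
\[
\Phi_k^d\ge c\,w_k\min\{w_k,w_{k-1}^2\}\,(w_{k-1}w_{k-2}\cdots w_{k-d})^2 .
\]
\end{lemma}

\begin{proof}
We may assume $w_k>0$. All gradients below are taken at $y$. By a $QR$-factorization there is an orthonormal basis $a_1,\dots,a_d$ of $\R^d$ with $a_l\perp x_j-y$ whenever $k-l<j<k$ and $j\ge0$. The functions $c\,a_l^\top(x-y)\,r_{k-l}$ lie in the unit ball of $\cI_{k-1}$, vanish at $y$, and have gradients $cw_{k-l}a_l$. By Remark~\ref{rem:rotate} their span has an orthonormal basis $q_1,\dots,q_d$ with $q_2,\dots,q_d\in\cI_k$ and
\[
|\det(\nabla q_1,\dots,\nabla q_d)|\ge c\,w_{k-1}\cdots w_{k-d}.
\]
Let $z$ be a unit normal to $\nabla q_2,\dots,\nabla q_d$. The left side equals $A\beta$, where $A=|\det(z,\nabla q_2,\dots,\nabla q_d)|$ and $\beta=|\partial_z(q_1)|\le C$.

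The function $q^*=c\,z^\top(x-y)\,r_k$ lies in the unit ball of $\cI_k$. For any $p$ in this ball,
\[
\Phi_k^d\ge\bigl|[\delta,\Lambda_p,\Lambda_{q_2},\dots,\Lambda_{q_d}\mid r_k,q^*,q_2,\dots,q_d]\bigr|
=w_k\cdot|\partial_z(p)|A\cdot\det G\cdot cw_kA,
\]
because the first row is $(w_k,0,\dots,0)$. It remains to find $p$ with
\begin{equation}\label{eq:needp}
w_k|\partial_z(p)|\ge c\min\{w_k,w_{k-1}^2\}\,\beta^2 .
\end{equation}

Choose $\phi$ such that $\tilde p=\frac12(q_1\cos\phi+r_{k-1}\sin\phi)$ vanishes at $x_k$. Then $\tilde p$ is in the unit ball of $\cI_k$. Evaluating $\delta$ and $\partial_z$ on it gives, for a constant $C_1$,
\[
w_{k-1}|\sin\phi|\le2w_k,\qquad2|\partial_z(\tilde p)|\ge\beta-C_1|\sin\phi| .
\]
If $C_1|\sin\phi|\le\beta/2$, then $|\partial_z(\tilde p)|\ge\beta/4\ge c\beta^2$, and $p=\tilde p$ satisfies \eqref{eq:needp}. Otherwise $w_k\ge c\beta w_{k-1}$. Then $p=q^*$ satisfies \eqref{eq:needp}, since $w_k|\partial_z(q^*)|=cw_k^2$.
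\end{proof}

\subsection{Moving the critical point}

Call a function $g$ \emph{admissible} if it is holomorphic near $\B_\C$, is real on $\B$, satisfies $\|\Hess_g-I\|\le1/4$ on $\B_\C$, and has a real critical point $y$ with $|y|\le1/4$. The next lemma says that, wherever $x_{k+1}$ is placed, a lower bound for $\Phi_k^{i+1}$ can be turned into one for $\Phi_{k+1}^i$.

\begin{lemma}\label{lem:move}
Let $K\ge1$ be an integer, $k\ge-1$, and $x_0,\dots,x_{k+1}\in\B$. Let $g$ be admissible with critical point $y$, and let $G=\Hess_g(y)^{-1}$. Suppose that all $\Phi_k^i(y,G)$ are positive and that $0<\omega\le\min\{w_k(y),c\}$. Then there is a linear combination $h$ of products of three elements of the unit ball of $\cI_k$ with the following properties.
\begin{enumerate}
\item[(a)] The moduli of its coefficients sum to at most $C\omega/w_k(y)$.
\item[(b)] $g+h$ has a real critical point $y'$ with $|y'-y|\le C\omega$.
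\item[(c)] The matrix $G'=\Hess_{g+h}(y')^{-1}$ satisfies $\frac12I\le G'\le2I$, and
\[
\Phi_{k+1}^i(y',G')\ge c\,\omega\,\Phi_k^{i+1}(y,G)-C\omega^K,\qquad0\le i<d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Quantities without arguments refer to $(y,G)$.

\emph{Step 1: one perturbation for each $i$.} Fix $0\le i<d$. By Remark~\ref{rem:rotate} there are orthonormal systems $p_0,\dots,p_i$ and $q,q_0,\dots,q_i$ in $\cI_k$, with $p_1,\dots,p_i,q_0,\dots,q_i\in\cI_{k+1}$, such that
\[
\bigl|[\delta,\Lambda_{p_0},\dots,\Lambda_{p_i}\mid q,q_0,\dots,q_i]\bigr|\ge\tfrac12\Phi_k^{i+1}.
\]
Expand along the first column. Its top entry has modulus at most $w_k$, and the corresponding minor is $\Delta=[\Lambda_{p_0},\dots,\Lambda_{p_i}\mid q_0,\dots,q_i]$. The other entries are bounded by $C$. The minor without the row $\Lambda_{p_0}$ is bounded by $\Phi_{k+1}^i$. The remaining minors are bounded by $C\Phi_{k+1}^i/w_k$, by Lemma~\ref{lem:row} with $b=G\nabla p_0(y)$. As $\omega\le w_k\le C$, we obtain
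\begin{equation}\label{eq:expand}
\omega\,\Phi_k^{i+1}\le2\omega w_k|\Delta|+C\Phi_{k+1}^i .
\end{equation}
Put
\[
h_i=\frac{\omega}{w_k}\Bigl(r_k^2\,p_0-\frac{2p_0(y)}{3w_k}\,r_k^3\Bigr),
\]
and note that $|p_0(y)|\le w_k$. Every term in a second derivative of a triple product contains an undifferentiated factor. Hence
\begin{equation}\label{eq:hi}
\nabla h_i(y)=\omega w_k\nabla p_0(y),\qquad\|\Hess_{h_i}(y)\|\le C\omega,\qquad\|\DD^3h_i\|\le C\ \text{ on }\B_\C .
\end{equation}

\emph{Step 2: a holomorphic family.} For $\sigma\in\C^d$ with $|\sigma|_\infty\le\omega^{-1/4}$ let $g_\sigma=g+\sum_{i=0}^{d-1}\sigma_ih_i$. Consider the map $z\mapsto z-\nabla g_\sigma(z)$ on the complex ball $|z-y|\le\omega^{1/2}$. By \eqref{eq:hi} its derivative has norm at most $1/4+C\omega^{1/4}\le1/2$, and it moves $y$ by at most $C\omega|\sigma|_\infty\le\frac12\omega^{1/2}$. So it has a unique fixed point $y(\sigma)$ in this ball, and
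\begin{equation}\label{eq:shift}
|y(\sigma)-y|\le C\omega|\sigma|_\infty .
\end{equation}
By the implicit function theorem, $y(\sigma)$ and $G(\sigma)=\Hess_{g_\sigma}(y(\sigma))^{-1}$ are holomorphic, and $\|G(\sigma)\|\le2$. For real $\sigma$ both are real and $\frac12I\le G(\sigma)\le2I$.

\emph{Step 3: the first derivative.} With the functions chosen in Step 1 for the index $i$, let $D_i(\sigma)$ be the determinant $[\delta,\Lambda_{p_1},\dots,\Lambda_{p_i}\mid q_0,\dots,q_i]$ formed at $(y(\sigma),G(\sigma))$. A dot denotes $\partial/\partial\sigma_i$ at $\sigma=0$. From \eqref{eq:hi}, and Cauchy's estimate for $\DD^3g(y)$,
\[
\dot y=-\omega w_kG\nabla p_0(y),\qquad\|\dot G\|\le C\omega .
\]
We differentiate $D_i$ row by row. The derivative of the row $\delta$ is $\partial_{\dot y}=-\omega w_k\Lambda_{p_0}$, which contributes $-\omega w_k\Delta$. The derivative of a row $\Lambda_{p_a}$ is $\partial_b+\lambda$, where
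\[
b=\dot G\nabla p_a(y)+G\Hess_{p_a}(y)\dot y,\qquad\lambda(v)=\nabla p_a(y)^\top G\Hess_v(y)\dot y\quad(v\in\cH).
\]
Here $|b|\le C\omega\le Cw_k$ and $\|\lambda\|\le C\omega w_k\le Cw_k^2$. By Lemma~\ref{lem:row} such a row contributes at most $C\Phi_{k+1}^i$ in modulus. Together with \eqref{eq:expand} this yields
\[
\omega\,\Phi_k^{i+1}\le2|\dot D_i|+C\Phi_{k+1}^i .
\]
If the second term on the right is the larger one, we redefine $D_i$ using functions that attain at least half of the supremum $\Phi_{k+1}^i(y,G)$; the family $g_\sigma$ is not changed. In either case $D_i$ is holomorphic and bounded by $C$ for $|\sigma|_\infty<\omega^{-1/4}$, and
\begin{equation}\label{eq:Di}
|D_i(0)|+|\dot D_i|\ge c\,\omega\,\Phi_k^{i+1},\qquad
|D_i(\sigma)|\le\Phi_{k+1}^i(y(\sigma),G(\sigma))\quad\text{for real }\sigma .
\end{equation}

\emph{Step 4: a common parameter.} Let $\Pi_i$ be the Taylor polynomial of $D_i$ at $0$ of degree $4K$, and let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]^d$. Cauchy's estimates give $\|D_i-\Pi_i\|_\infty\le C\omega^K$. By \eqref{eq:Di} and the equivalence of norms on polynomials of degree at most $4K$,
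\[
\|\Pi_i\|_\infty\ge c\,\omega\,\Phi_k^{i+1}>0 .
\]
A product of nonzero polynomials is nonzero, so compactness gives $\|\prod_i\Pi_i\|_\infty\ge c\prod_i\|\Pi_i\|_\infty$. At a point $\sigma\in[-1,1]^d$ where $|\prod_i\Pi_i|$ is maximal we therefore have $|\Pi_i(\sigma)|\ge c\|\Pi_i\|_\infty$ for every $i$. Take $h=\sum_i\sigma_ih_i$ and $y'=y(\sigma)$. Then (a) holds by construction, (b) by \eqref{eq:shift}, and (c) by \eqref{eq:Di}.
\end{proof}

\section{Newton's method with memory}\label{sec:newton}

\subsection{The Euclidean case}\label{sec:euclid}

Let $x^*$ be a nondegenerate critical point of a function $g$ of class $C^6$ on a ball around $x^*$, and let $x_0\ne x^*$ be close to $x^*$. Write $H_k=\Hess_g(x_k)$ and $s_k=-H_k^{-1}\nabla g(x_k)$. Put $\varepsilon_0=|s_0|$, $L=\log(1/\varepsilon_0)$ and
\begin{equation}\label{eq:eps}
\varepsilon_{k+1}=L\,\theta_k\,\varepsilon_k^2,\qquad
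\theta_k=\begin{cases}1,&k<d,\\ L\varepsilon_{k-d}^3,&k\ge d.\end{cases}
\end{equation}
Complete $b_0=-s_0/\varepsilon_0$ to an orthonormal basis $b_0,\dots,b_{d-1}$, and continue it periodically by $b_{k+d}=b_k$. For $k<d$ let $\widehat T_k=0$. For $k\ge d$ let $\widehat T_k$ be the form of Section~\ref{sec:third} for
\begin{equation}\label{eq:nodes}
x=x_k,\qquad x+\rho_lu_l=x_{k-d-1+l},\quad l=1,\dots,d .
\end{equation}
Identifying linear forms with vectors, we iterate
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+s_k-\tfrac12H_k^{-1}\widehat T_k[s_k,s_k,\cdot\,]+\varepsilon_{k+1}b_{k+1}.
\end{equation}
The last term is somewhat larger than the error that would be left without it. It therefore fixes the direction of the new error and keeps the iterates in general position.

\begin{proposition}\label{prop:euclid}
If $|x_0-x^*|$ is small enough, then \eqref{eq:iter} is well defined and
\begin{equation}\label{eq:rate}
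\tfrac12\varepsilon_k\le|x_k-x^*|\le2\varepsilon_k,\qquad
\varepsilon_k\le\varepsilon_0^{\,2\tau_d^k/5},\qquad
\lim_{k\to\infty}\frac{\log(1/\varepsilon_k)}{\tau_d^k}\in(0,\infty).
\end{equation}
The required smallness depends only on $d$, on the radius of the ball, and on bounds for the $C^6$-norm of $g$ and for $\|\Hess_g(x^*)^{-1}\|$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on the listed data. Expanding $\nabla g(x^*)=0$ around a nearby point $x_k$ gives, for $v=x^*-x_k$,
\[
v=s_k-\tfrac12H_k^{-1}\DD^3g(x_k)[v,v,\cdot\,]+O(|v|^3).
\]
Thus $v=s_k+O(|v|^2)$, and substituting this we get Chebyshev's estimate
\begin{equation}\label{eq:cheb}
x^*=x_k+s_k-\tfrac12H_k^{-1}\DD^3g(x_k)[s_k,s_k,\cdot\,]+O(|x_k-x^*|^3).
\end{equation}

Let $\eta=1/(20d)$. As $x_0\to x^*$ we have $L\to\infty$ and $L^2\varepsilon_0\to0$, so we may assume $L\ge1$ and $L^2\varepsilon_0\le\eta$. By induction, $\theta_k\le1$ and $\varepsilon_{k+1}\le L\varepsilon_k^2\le\eta\varepsilon_k$. Since $d\ge2$, it follows for $k\ge d$ that
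\begin{equation}\label{eq:theta}
\varepsilon_{k-d}^3\le\theta_k,\qquad
\varepsilon_{k-d}\,\varepsilon_{k-d+1}\le\theta_k,\qquad
\varepsilon_k\le\varepsilon_{k-d+2}\le L^3\varepsilon_{k-d}^4\le\theta_k .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
|x_k-x^*-\varepsilon_kb_k|\le\eta\varepsilon_k\qquad\text{for all }k .
\end{equation}
For $k=0$ the left side is $O(\varepsilon_0^2)$. Assume the claim up to $k$. For $j<k$ it gives $|x_j-x_k-\varepsilon_jb_j|\le3\eta\varepsilon_j$. So $|x_j-x_k|$ lies between $\varepsilon_j/2$ and $2\varepsilon_j$, and the unit vector along $x_j-x_k$ is within $6\eta$ of $b_j$. Any $d$ consecutive $b_j$ are orthonormal, and $6\eta\sqrt d\le1/2$. Hence, if $k\ge d$, the points \eqref{eq:nodes} satisfy \eqref{eq:position}. Lemma~\ref{lem:tensor} and \eqref{eq:theta} then give
\[
\|\widehat T_k-\DD^3g(x_k)\|\le C\theta_k .
\]
For $k<d$ this bound is trivial. Comparing \eqref{eq:iter} with \eqref{eq:cheb}, and using $\varepsilon_k\le\theta_k$, we find
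\[
|x_{k+1}-x^*-\varepsilon_{k+1}b_{k+1}|\le C(\theta_k\varepsilon_k^2+\varepsilon_k^3)\le\frac{2C}{L}\,\varepsilon_{k+1}.
\]
For $L\ge2C/\eta$ this proves \eqref{eq:claim}, and with it the first part of \eqref{eq:rate}.

Put $\beta_k=\log(1/\varepsilon_k)-\frac12\log L$. By \eqref{eq:eps},
\[
\beta_k\ge2^k(L-\log L)\quad(k\le d),\qquad\beta_{k+1}=2\beta_k+3\beta_{k-d}\quad(k\ge d).
\]
We have $(\tau_d/2)^d\le\exp(\frac32d\,2^{-d})\le e^{3/4}<5/2$. So for large $L$ the inequality $\beta_k\ge\frac25L\tau_d^k$ holds for $k\le d$. It extends to all $k$, because $\tau_d^k$ solves the recursion. Finally, the companion matrix of the recursion is nonnegative and primitive, with Perron root $\tau_d$. Hence $\beta_k/\tau_d^k$ has a positive limit.
\end{proof}

\subsection{The Gra{\ss}mannian case}

Apply \eqref{eq:iter} to $g=f\circ\mu_{P_0}$ with $x_0=0$, and put $P_k=\mu_{P_0}(x_k)$. The only information on $f$ used by this iteration is its $2$-jet at each $P_k$.

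\begin{theorem}\label{th:main}
Under the hypotheses of Theorem~\ref{th:hht} there is a neighborhood $V$ of $P^*$ such that, for every $P_0\in V\setminus\{P^*\}$, the sequence $(P_k)$ is well defined and has the following properties.
\begin{enumerate}
\item[(a)] The errors $e_k=\dist(P_k,P^*)$ satisfy
\[
e_k\le e_0^{\,\tau_d^k/3}\quad\text{for all }k,\qquad\lim_{k\to\infty}\frac{\log e_{k+1}}{\log e_k}=\tau_d>2 .
\]
\item[(b)] There is a bounded sequence $\gamma_k\in\R^d$, with $\gamma_k$ determined by the $2$-jets of $f$ at $P_0,\dots,P_k$, such that
\[
P_{k+1}=\nu_k\bigl(N_{f\circ\mu_{P_k}}(0)\bigr),\qquad\nu_k(\xi)=\nu_{P_k}\bigl(\xi+|\xi|^2\gamma_k\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The point $x^*=\mu_{P_0}^{-1}(P^*)$ is a nondegenerate critical point of $g$. The data listed in Proposition~\ref{prop:euclid} can be chosen uniformly for $P_0$ near $P^*$, and $\mu_{P_0}$ is uniformly bi-Lipschitz near $0$. So the proposition applies and $\varepsilon_k/C\le e_k\le C\varepsilon_k$. By \eqref{eq:rate} we get the limit in (a), and also $e_k\le C(Ce_0)^{2\tau_d^k/5}$. For small $e_0$ this is at most $e_0^{\tau_d^k/3}$.

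For (b) let $\xi_k=N_{f\circ\mu_{P_k}}(0)$, so that $|\xi_k|\le Ce_k$. By Theorem~\ref{th:hht}, $\nu_{P_k}(\xi_k)$ is within $Ce_k^2$ of $P^*$. In particular $|\xi_k|\ge e_k/C>0$. Define
\[
\gamma_k=\frac{\nu_{P_k}^{-1}(P_{k+1})-\xi_k}{|\xi_k|^2}.
\]
Then $\nu_k(\xi_k)=P_{k+1}$, and $|\gamma_k|\le C(e_k^2+e_{k+1})/e_k^2\le C(1+L\theta_k)$. This is bounded in $k$. For $k\ge d$ we have $L\theta_k\le1$, so the bound is then also independent of $P_0$.
\end{proof}

We now show that little more is possible. A \emph{$2$-jet method} is any rule that assigns a point $P_{k+1}$ to the points $P_0,\dots,P_k$ and the $2$-jets of $f$ at these points. No continuity is required, and there is no limit on memory or arithmetic. This covers every way of adapting the two coordinate systems to the data. We say that the method has \emph{local order at least $t$} if, for every smooth $f$, every nondegenerate critical point $P^*$ has a neighborhood from which the iterates converge to $P^*$ with
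\begin{equation}\label{eq:order}
\liminf_{k\to\infty}\bigl|\log\dist(P_k,P^*)\bigr|^{1/k}\ge t .
\end{equation}

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Let a $2$-jet method on $\Gr_{m,n}$ and a starting point $P_0$ be given. There are a smooth function $f$, a nondegenerate local minimum $P^*$ of $f$, and constants $c,B>0$ such that
\[
\dist(P_k,P^*)\ge c\exp(-B\,\bar\tau_d^{\,k})\qquad\text{for all }k\ge0 .
\]
The point $P^*$ can be taken arbitrarily close to $P_0$. In a chart around $P_0$, the function $f$ is real analytic and strongly convex on a fixed ball containing both points.
\item[(b)] The supremum of the local orders of all $2$-jet methods lies in $[\tau_d,\bar\tau_d]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\varphi$ be an analytic diffeomorphism of $\R^d$ onto an open subset of $\Gr_{m,n}$ with $\varphi(0)=P_0$. Let $\chi$ be smooth, supported in the interior of $\B$, and equal to $1$ for $|x|\le1/4$. To a function $g$ on $\B$ associate $f=(\chi g)\circ\varphi^{-1}$, extended by zero. Put $x_k=\varphi^{-1}(P_k)$ if $P_k\in\varphi(\B)$, and $x_k=0$ otherwise. In the second case the $2$-jet of $f$ at $P_k$ is zero. Thus $P_{k+1}$, and hence $x_{k+1}$, is determined by the $2$-jets of $g$ at $x_0,\dots,x_k$.

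\emph{Choice of exponents.} Let $t=\bar\tau_d$. For $\zeta\ge0$ define
\[
\alpha_0=1,\qquad\alpha_{i+1}=t\alpha_i-1-\zeta\quad(0\le i<d).
\]
By \eqref{eq:tau} we have $(t-2)t^d=2t-1$. So for $\zeta=0$,
\[
\alpha_d=\frac{(t-2)t^d+1}{t-1}=\frac{2t}{t-1}=2\sum_{j=0}^\infty t^{-j}.
\]
Fix $\zeta\in(0,t-2)$ so small that still
\begin{equation}\label{eq:slack}
\alpha_d>2\sum_{j=0}^dt^{-j}.
\end{equation}
Then $1=\alpha_0<\dots<\alpha_d$. Fix an integer $K>1+\zeta+\alpha_d$, and put $\omega_k=\exp(-Bt^k)$ for all integers $k$. The constant $B$ will be large, independently of $k$.

\emph{The construction.} For $k\ge-1$ we construct admissible functions $g_k$, with critical points $y_k$ and $G_k=\Hess_{g_k}(y_k)^{-1}$, such that
\begin{equation}\label{eq:inv}
\Phi_k^i(y_k,G_k)\ge2\omega_k^{\alpha_i}\quad(0\le i\le d),\qquad w_j(y_k)\ge\omega_j\quad(j\le k).
\end{equation}
Start with $g_{-1}(x)=\frac12x^\top x$ and $y_{-1}=0$. The constant $1$ and the coordinate functions show that $\Phi_{-1}^i\ge1$, so \eqref{eq:inv} holds for $k=-1$.

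Given $g_k$, let $x_{k+1}$ be the point produced from the $2$-jets of $g_k$ at $x_0,\dots,x_k$; for $k=-1$ this is $x_0=0$. Apply Lemma~\ref{lem:move} with $\omega=\omega_k^{1+\zeta/2}$, and put $g_{k+1}=g_k+h$ and $y_{k+1}=y'$. On the complex ball $|z|\le3/4$, the function $h$ and its first two derivatives are bounded by $C\omega_k^{\zeta/2}$. Also $|y_{k+1}-y_k|\le C\omega_k^{1+\zeta/2}$. The sums of these bounds over all $k\ge-1$ tend to zero as $B\to\infty$. So for large $B$ the function $g_{k+1}$ is admissible and $|y_{k+1}|\le1/16$.

For $i<d$, the lemma gives
\[
\Phi_{k+1}^i(y_{k+1},G_{k+1})\ge c\,\omega_k^{1+\zeta/2+\alpha_{i+1}}-C\omega_k^K\ge2\omega_k^{1+\zeta+\alpha_{i+1}}=2\omega_{k+1}^{\alpha_i}.
\]
In particular $w_j(y_j)\ge2\omega_j$ for $0\le j\le k+1$. Since $w_j$ is Lipschitz,
\[
w_j(y_{k+1})\ge2\omega_j-C\sum_{l\ge j}\omega_l^{1+\zeta/2}\ge\omega_j .
\]
For $j<0$ the same bound follows from $w_j\ge1$. Now Lemma~\ref{lem:top}, the inequality $\omega_k^2\ge\omega_{k+1}$ and \eqref{eq:slack} give
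\[
\Phi_{k+1}^d(y_{k+1},G_{k+1})\ge c\,(\omega_{k+1}\omega_k\cdots\omega_{k+1-d})^2\ge2\omega_{k+1}^{\alpha_d}.
\]
This proves \eqref{eq:inv} for $k+1$.

\emph{The limit.} The $g_k$ converge uniformly for $|z|\le3/4$ to an admissible function $g$ with critical point $x^*=\lim y_k$. We have $|x^*|\le1/16$, and $|x^*|$ is arbitrarily small for large $B$. For $l\ge k$ the difference $g_{l+1}-g_l$ has zero $2$-jet at $x_0,\dots,x_k$. So $g$ and $g_k$ have the same $2$-jets there, and the method, run on the function $f$ associated with $g$, produces the points used in the construction. By \eqref{eq:wdist} and \eqref{eq:inv},
\[
C|x_k-x^*|\ge w_k(x^*)\ge\omega_k .
\]
Points outside $\varphi(\B)$ stay at a fixed positive distance from $P^*=\varphi(x^*)$. This proves (a).

(b) Run \eqref{eq:iter} in Riemannian normal coordinates at $P_0$, with any orthonormal frame. The data in Proposition~\ref{prop:euclid} are uniform in these charts, so this is a $2$-jet method of local order at least $\tau_d$.

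Conversely, let any $2$-jet method be given. The neighborhood in \eqref{eq:order} may depend on $f$, so we need one function with bad starting points arbitrarily near $P^*$. Choose integers $1\le j_l\le l$ such that every positive integer occurs infinitely often among the $j_l$. Define a composite method that works in phases $l=1,2,\dots$, as follows. In phase $l$ it evaluates the $l$th Newton iterate from $P_0$ in the chart $\varphi$, and declares it the starting point of the $l$th run of the given method. It then continues run number $j_l$ for $l$ times as many steps as there have been evaluations so far.

This is again a $2$-jet method; let $f$ be the function provided for it by (a). Since $\|\Hess_g-I\|\le1/4$ and $|x^*|\le1/16$, the Newton iterates stay in $|x|\le1/8$, and each step multiplies their error by at most $2/3$. So the starting points of the runs tend to $P^*$. At the end of phase $l$, the index $k$ within run $j_l$ and the overall index $k'$ satisfy $k'\le(1+1/l)k$. By (a), every run therefore has infinitely many indices $k$ at which its error is at least $c\exp(-B\bar\tau_d^{\,k(1+o(1))})$. Hence no run converges to $P^*$ and satisfies \eqref{eq:order} with $t>\bar\tau_d$.
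\end{proof}

Three comments concern the scope of these results. First, the last term of \eqref{eq:iter} makes the order exactly $\tau_d$ for every $f$. For the Rayleigh quotient, where the uncorrected method is already cubic, the correction should not be used. Second, we count evaluation points. A scheme that takes the gradient and the Hessian at two different points, such as the method of order $1+\sqrt2$ in \cite{werner}, makes two steps per cycle in this count. Third, the values of $f$ enter only through $\widehat T_{111}$. If they are not available, apply $E_2$ to $\psi(s)=\DD g(x+su_1)[u_1]$ for this entry and take $\theta_k=L\varepsilon_{k-d}^2$. The proof of Proposition~\ref{prop:euclid} then gives the order defined by $(t-2)t^d=2$.

\subsection{The Lagrange Gra{\ss}mannian case}

The proofs use only local charts, and Theorem~\ref{th:hht} holds on arbitrary manifolds, as noted in \cite{hht}. Theorems~\ref{th:main} and~\ref{th:lower} are therefore valid on the Lagrange Gra{\ss}mannian $\LG_n$, $n\ge2$, with $d=n(n+1)/2$. They hold in the same way on any Riemannian manifold of dimension $d\ge2$, with analyticity understood in the chosen chart.

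\subsection{Algorithm}

For $Z\in\R^{m\times(n-m)}\cong\R^d$ and an orthogonal matrix $\Theta$, the graph coordinates
\[
\varphi_\Theta(Z)=\Theta^\top\begin{bmatrix}I_m\\-Z^\top\end{bmatrix}(I_m+ZZ^\top)^{-1}\begin{bmatrix}I_m&-Z\end{bmatrix}\Theta
\]
give a form of the method that needs no matrix exponentials.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{Newton's method with memory on the Gra{\ss}mannian}\end{center}
Step 1. Choose $\Theta$ with $\varphi_\Theta(0)=P_0$. Put $g=f\circ\varphi_\Theta$, $x_0=0$ and $k=0$.

\smallskip
Step 2. Evaluate the $2$-jet of $g$ at $x_k$ and solve $H_ks_k=-\nabla g(x_k)$. Stop if $s_k=0$. If $k=0$, fix $\varepsilon_0$, $L$ and the vectors $b_j$ as in Section~\ref{sec:euclid}.

\smallskip
Step 3. If $k<d$, put $\widehat T_k=0$. Otherwise obtain $\widehat T_k$ from the last $d+1$ jets by \eqref{eq:entries}, \eqref{eq:mixed} and \eqref{eq:nodes}.

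\smallskip
Step 4. Compute $\varepsilon_{k+1}$ by \eqref{eq:eps} and $x_{k+1}$ by \eqref{eq:iter}. Put $P_{k+1}=\varphi_\Theta(x_{k+1})$.

\smallskip
Step 5. Increase $k$ by one and return to Step 2.
\end{minipage}}

\medskip
Only the vector $\widehat T_k[s_k,s_k,\cdot\,]$ is needed. If the entries of $\widehat T_k$ are grouped by their largest index, each of the $d$ groups takes a bounded number of matrix--vector products. Once the $2$-jet is available, a step thus costs $O(d^3)$ operations, the same order as a dense factorization of $H_k$. The method stores $d+1$ Hessians. All rates refer to exact arithmetic.

\section{Conclusions}

For the Newton iteration built on a pair of coordinate systems, order two is not the limit. Adapting the quadratic term of the second system to the $2$-jets at earlier iterates gives order $\tau_d$ at every nondegenerate critical point of a smooth function. No deterministic use of one $2$-jet per step gives more than $\bar\tau_d$. The best order is therefore $2+3\cdot2^{-d}+O(d\,4^{-d})$, so the gain is appreciable only in low dimensions. The exact optimum within the interval $[\tau_d,\bar\tau_d]$, whose length is at most $12\cdot4^{-d}$, remains open.

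\begin{thebibliography}{99}

\bibitem{ams} P.-A. Absil, R. Mahony, R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{adler} R. L. Adler, J.-P. Dedieu, J. Y. Margulies, M. Martens, M. Shub. Newton's method on Riemannian manifolds and a geometric model for the human spine. \emph{IMA J. Numer. Anal.} 22 (2002), 359--390.

\bibitem{bww} R. Brent, S. Winograd, P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.} 20 (1973), 327--341.

\bibitem{cjw} C. Cartis, S. Jerad, K. Welzel. On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580, 2025.

\bibitem{eas} A. Edelman, T. A. Arias, S. T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.} 20 (1998), 303--353.

\bibitem{gabay} D. Gabay. Minimizing a differentiable function over a differential manifold. \emph{J. Optim. Theory Appl.} 37 (1982), 177--219.

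\bibitem{hht} U. Helmke, K. H\"uper, J. Trumpf. Newton's method on Gra{\ss}mann manifolds. arXiv:0709.2205, 2007.

\bibitem{manton} J. H. Manton. A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. \emph{Numer. Math.} 129 (2015), 91--125.

\bibitem{or} J. M. Ortega, W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{sf} R. B. Schnabel, P. D. Frank. Tensor methods for nonlinear equations. \emph{SIAM J. Numer. Anal.} 21 (1984), 815--843.

\bibitem{shub} M. Shub. Some remarks on dynamical systems and numerical analysis. In \emph{Dynamical Systems and Partial Differential Equations (Caracas, 1984)}. Universidad Sim\'on Bol\'ivar, 1986.

\bibitem{traub} J. F. Traub. \emph{Iterative Methods for the Solution of Equations}. Prentice-Hall, 1964.

\bibitem{wh} K. Welzel, R. A. Hauser. Approximating higher-order derivative tensors using secant updates. \emph{SIAM J. Optim.} 34 (2024), 893--917.

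\bibitem{werner} W. Werner. \"Uber ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. \emph{Numer. Math.} 32 (1979), 333--342.

\bibitem{woz} H. Wo\'zniakowski. Maximal stationary iterative methods for the solution of operator equations. \emph{SIAM J. Numer. Anal.} 11 (1974), 934--949.

\end{thebibliography}

\end{document}
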